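# Polynomial-Time Near Bayes Optimal Classification for Shallow Many-Class Decision Trees under the Dirichlet Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes optimal predictions over decision trees of depth $\delta$ on $n$ attributes can be computed from a lattice that may contain $n^{\Theta(\delta)}$ itemsets. We show that they can be approximated in polynomial time under three conditions: the leaf distributions are drawn from the symmetric Dirichlet prior, polynomially many examples are available, and the number of classes exceeds a fixed polynomial in the depth and the logarithms of the other parameters. For trees of polynomial size and polylogarithmic depth, polylogarithmically many classes suffice. The structure of the tree and the distribution of the attributes are otherwise arbitrary, and the algorithm returns a tree with no more leaves than the true one. We also show that statistical query algorithms cannot achieve this if the distribution of the attributes may depend on the leaf distributions.

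## 1. Introduction

This paper asks whether Bayes optimal predictions for density estimation trees can be obtained without an exhaustive search. Such a tree $T$ stores a class distribution in every leaf. Given training data $(\mathbf X,\vec y)$, the Bayes optimal classifier predicts a test example $\vec x'$ from the average

$$P(c\mid \vec x',\mathbf X,\vec y)=\sum_T\int P(c\mid \vec x',T,\Theta)\,P(T,\Theta\mid \mathbf X,\vec y)\,d\Theta, \qquad (1)$$

where $\Theta$ collects the leaf distributions. These usually receive independent Dirichlet priors (Buntine, 1992; Chipman et al., 1998).

Nijssen (2008) showed that two passes over a lattice of frequent itemsets evaluate Equation 1 exactly. With $n$ attributes and depth bound $\delta$ this lattice can have $n^{\Theta(\delta)}$ elements. His experiments sometimes needed constraints so tight that accuracy suffered, and he identified this cost as the remaining difficulty. Later exact searches prune the lattice (Sullivan et al., 2024) without a polynomial time guarantee, and Markov chains over trees can mix slowly (Kim & Ročková, 2023).

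There is a good reason for the difficulty. Under a subexponential hardness assumption on learning with errors, even noise-free trees of logarithmic depth cannot be learned in polynomial time from arbitrarily distributed examples (Vardi, 2026). In that result, however, the leaves are labeled by an adversary. Equation 1 is optimal *on average over the prior*, so the natural question is whether it can be matched efficiently when the leaf distributions really come from the prior.

We answer this question positively when there are sufficiently many classes. Fix any data matrix and any tree with depth at most $\delta$ and at most $s$ leaves. Draw the leaf distributions from a symmetric Dirichlet prior, with a fixed parameter, on $C$ classes. Suppose that $C$ is at least $\delta^5$ times a polylogarithmic factor and that there are $m\ge \mathrm{poly}(s,C,1/\varepsilon)\log n$ examples. Then with high probability our algorithm recovers the leaves of the tree up to error $\varepsilon$, in time $\mathrm{poly}(s,1/\varepsilon)\,nm$ (Theorem 5). For every distribution of the attributes and every prior on such trees, its predictions are consequently close to those of Equation 1 (Theorem 6). If $\delta=O(\log n)$ and $1/\varepsilon$ is polynomial in $n$, then $O(\log^9 n)$ classes suffice, and the cost falls from $n^{O(\log n)}$ to a polynomial. The result does not cover two classes.

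The main idea is that the random leaf distributions act as a random projection. There are far more leaves than classes, so the class counts of an itemset do not tell us which leaves it meets. They do tell us how concentrated it is on the leaves, for all short frequent itemsets at once. We prove that a suitable measure of concentration has no bad local maxima, so that a greedy search ends almost entirely inside one leaf. We then show how to restart this search away from everything found so far while keeping all itemsets short.

For arbitrary distributions, the best known bound for learning noise-free trees is $n^{O(\log s)}$ (Ehrenfeucht & Haussler, 1989). Blanc et al. (2021) learn stochastic trees in quasi-polynomial time under the uniform distribution. The polynomial-time results for random examples that are closest to ours restrict the attributes: Jackson and Servedio (2005) treat random trees under the uniform distribution, and Kalai and Teng (2008) treat arbitrary trees under perturbed product distributions. Boosting analyses of greedy induction assume that a useful split always exists (Kearns & Mansour, 1999; Choromanska & Langford, 2015). We need neither kind of assumption. Estimating inner products from random signs is a classical technique (Johnson & Lindenstrauss, 1984; Alon et al., 1999); here the prior supplies the signs.

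Section 2 fixes notation and Section 3 states the problem and our assumptions. The algorithm is developed in Section 4. Section 5 proves a statistical query lower bound for the case in which the attribute distribution may depend on $\Theta$.

## 2. Preliminaries

We follow the itemset notation of Nijssen (2008). The binary matrix $\mathbf X$ has $m$ rows and $n$ columns, and the labels lie in $\{1,\dots,C\}$. Every attribute $i$ gives two *items*, $i$ and $\neg i$. The opposite of an item $a$ is $\neg a$. An example is identified with the set of items it satisfies, and an itemset $I$ *covers* $\vec x$ if $I\subseteq\vec x$. Thus $I\cup J$ covers the examples covered by both $I$ and $J$. We write $I\cup a$ for $I\cup\{a\}$.

An itemset is *consistent* if it contains no two opposite items. Two itemsets are *compatible* if their union is consistent. A node of a decision tree is identified with the itemset on its path.

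The number of rows covered by $I$ is $f(I)$, and $f_c(I)$ counts those of class $c$. We put $p(I)=f(I)/m$. For a fixed tree $T$ with at most $s$ leaves, define a vector $q(I)$, indexed by the leaves $L$ of $T$, by

$$q_L(I)=p(I\cup L).$$

We call $q_L(I)/p(I)$ the *share* of $L$ in $I$. Norms without a subscript are Euclidean. We have

$$q(I)=q(I\cup a)+q(I\cup\neg a),\qquad p(I)^2/s\le\|q(I)\|^2\le p(I)^2. \qquad (2)$$

Besides the inequalities of Hoeffding and Bernstein we use the Hanson–Wright inequality (Rudelson & Vershynin, 2013). It gives an absolute constant $c>0$ such that, for a vector $\xi$ of independent uniform signs, a square matrix $A$ and $v>0$,

$$P\big(|\xi^\top A\xi-\operatorname{tr}A|>v\big)\le 2\exp\big(-c\min\{v^2/\|A\|_F^2,\ v/\|A\|_{op}\}\big).$$

## 3. Problem Specification

Let $\mathbf X$ be any matrix, and let $T$ be any tree of depth at most $\delta$ with at most $s$ leaves. We may assume $s\ge2$ and $1\le\delta\le s$. After $\mathbf X$ and $T$ are fixed, every leaf $L$ receives an independent vector

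$$\theta_L\sim Dir(\alpha,\dots,\alpha),$$

where $\alpha>0$ is a known constant. The default of Nijssen (2008) is $\alpha=1$. Every row then receives an independent label from the distribution in its leaf. The learner sees $\mathbf X$ and $\vec y$ and knows $s$ and $\delta$.

A density estimation tree $(\hat T,\hat\Theta)$ *$\varepsilon$-recovers* $(T,\Theta)$ if there is an injective map $\pi$ from the leaves of $\hat T$ to those of $T$ such that

$$\sum_{J\in leaves(\hat T)}p(J\cup\pi(J))\ge1-\varepsilon\qquad\text{and}\qquad\|\hat\theta_J-\theta_{\pi(J)}\|_1\le\varepsilon\ \text{ for all }J.$$

In words, all but an $\varepsilon$ fraction of the rows reach corresponding leaves, and corresponding leaves have nearly the same class distribution. Our goal is $\varepsilon$-recovery with probability $1-\lambda$, where $\varepsilon,\lambda\in(0,1/2]$.

The algorithm and its analysis use the following parameters:

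$$t=10^{-4}\delta^{-4},\qquad t_0=t/s^4,\qquad \eta=t^{1/8}/2000,$$

$$\omega=\frac{\varepsilon}{2s^3},\qquad \nu=\frac{\omega}{2s^4},\qquad \zeta=\frac{\nu^2}{5},\qquad \mu=\nu\zeta t_0,$$

$$\Lambda=\Big\lceil \frac{100\ln s}{t}+2\delta\ln\frac1\zeta\Big\rceil+3,\qquad \tau=\frac{\eta\mu}{20\,C\sqrt{(1+\alpha)s}}.$$

We call an itemset $I$ *admissible* if it is short and frequent, that is, if $|I|\le\Lambda$ and $p(I)\ge\mu$.

Put $\ell=\ln\big(nsC/(\varepsilon\lambda)\big)$. Note that $\eta=\Theta(\delta^{-1/2})$ and $\Lambda=O(\delta^4\ell)$. We assume

$$C\ \ge\ K\delta^5\ell^4\qquad\text{and}\qquad m\ \ge\ \tau^{-2}\big(\Lambda\ln(2n+1)+\ln(4C/\lambda)\big), \qquad (3)$$

where $K$ is a sufficiently large constant that depends only on $\alpha$. The bound on $m$ has the form $\mathrm{poly}(s,C,1/\varepsilon)\log(n/\lambda)$.

## 4. Solution Strategy

The vectors $q(I)$ are hidden from the learner. We first show that their inner products can be estimated. Everything after that step is deterministic.

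**Estimating inner products.** Let $d=\lfloor C/2\rfloor$ and $\sigma=\sqrt{2d/\alpha}\,/C$. We pair the classes and define $z(I)\in\mathbb R^d$ by

$$z_j(I)=\frac{f_{2j-1}(I)-f_{2j}(I)}{\sigma m}.$$

This vector is computed from the data, and it satisfies $z(I)=z(I\cup a)+z(I\cup\neg a)$.

**Theorem 1.** *In the model of Section 3 and under Conditions 3, the following hold with probability at least $1-\lambda$.*

*(a) For every class $c$ and every $I$ with $|I|\le\Lambda$, we have $\big|f_c(I)/m-\sum_Lq_L(I)\theta_{Lc}\big|\le\tau$.*

*(b) For all admissible $I$ and $J$,*

$$\big|\langle z(I),z(J)\rangle-\langle q(I),q(J)\rangle\big|\le\eta\,\|q(I)\|\,\|q(J)\|.$$

*Proof.* There are at most $(2n+1)^\Lambda$ itemsets of size at most $\Lambda$. Given $\Theta$, the labels are independent. Hoeffding's inequality and the bound on $m$ show that (a) fails with probability at most $\lambda/2$.

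For (b), let $\Phi$ be the matrix whose column $\phi_L\in\mathbb R^d$ has entries $\phi_{Lj}=(\theta_{L,2j-1}-\theta_{L,2j})/\sigma$. Implicit constants below depend on $\alpha$ but not on $K$.

We first control the columns. Write $\theta_{Lc}=G_{Lc}/S_L$, where the $G_{Lc}$ are independent Gamma variables of shape $\alpha$ and $S_L=\sum_cG_{Lc}$. With $\Delta_{Lj}=G_{L,2j-1}-G_{L,2j}$ we have

$$\|\phi_L\|^2=\frac{\sum_j\Delta_{Lj}^2}{2\alpha d}\Big(\frac{S_L}{\alpha C}\Big)^{-2},\qquad EG_{Lc}=\alpha,\qquad E\Delta_{Lj}^2=2\alpha .$$

Since $P(G_{Lc}>u)\le2^\alpha e^{-u/2}$, we can choose $u=\Theta(\ell)$ with two properties. First, with probability at least $1-\lambda/8$ no $G_{Lc}$ exceeds $u$. Second, truncating $G_{Lc}$ at $u$ and $\Delta_{Lj}^2$ at $u^2$ changes their means by a relative amount of at most $\eta/40$.

The truncated variables have variance $O(1)$ and size $O(\ell^2)$. By Bernstein's inequality, each of the at most $2s$ truncated sums deviates from its mean by a relative amount above $\eta/40$ with probability at most $2\exp(-\Omega(C\eta^2/\ell^2))=2\exp(-\Omega(K\delta^4\ell^2))$. So with probability at least $1-\lambda/4$, both fractions in the formula for $\|\phi_L\|^2$ are within $\eta/20$ of $1$ for every $L$, and no $G_{Lc}$ exceeds $u$. In that case

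$$\big|\|\phi_L\|^2-1\big|\le\eta/4\ \text{ for all }L,\qquad b:=\max_{L,j}\phi_{Lj}^2=O(\ell^2/C). \qquad (4)$$

Exchanging coordinates $2j-1$ and $2j$ of one $\theta_L$ preserves the prior. Hence we may write $\phi_{Lj}=\xi_{Lj}|\phi_{Lj}|$, where the $\xi_{Lj}$ are independent uniform signs, independent of the magnitudes. Condition on magnitudes that satisfy Equation 4, and fix unit vectors $v,w$ indexed by the leaves.

We have $\langle\Phi v,\Phi w\rangle=\xi^\top A\xi$ for a block diagonal matrix $A$. Its $j$th block is the outer product of $(v_L|\phi_{Lj}|)_L$ and $(w_L|\phi_{Lj}|)_L$. Therefore

$$\|A\|_{op}\le b,\qquad \|A\|_F^2\le b\sum_Lw_L^2\|\phi_L\|^2\le2b,\qquad |\operatorname{tr}A-\langle v,w\rangle|\le\eta/4 .$$

By the Hanson–Wright inequality, $|\langle\Phi v,\Phi w\rangle-\langle v,w\rangle|>\eta/2$ has probability at most $2\exp(-\Omega(\eta^2/b))\le2\exp(-\Omega(K\delta^4\ell^2))$.

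The vectors $q(I)$ do not depend on $\Theta$, and the number of admissible pairs is at most $(2n+1)^{2\Lambda}=\exp(O(\delta^4\ell^2))$. For large $K$ a union bound shows that, except with further probability $\lambda/4$, all admissible pairs satisfy

$$\big|\langle\Phi q(I),\Phi q(J)\rangle-\langle q(I),q(J)\rangle\big|\le\tfrac\eta2\|q(I)\|\,\|q(J)\|.$$

In particular $\|\Phi q(I)\|\le1.1\|q(I)\|$. Finally, (a) and Equation 2 give, for admissible $I$,

$$\|z(I)-\Phi q(I)\|\le\frac{2\tau\sqrt d}{\sigma}\le\frac{\eta\mu}{10\sqrt s}\le\frac\eta{10}\|q(I)\|.$$

Replacing $\Phi q$ by $z$ thus changes the inner product by at most $\frac\eta2\|q(I)\|\,\|q(J)\|$. $\square$

**A potential without bad local maxima.** The ratio $\|q(I)\|^2/p(I)^2$ is the probability that two random rows covered by $I$ lie in the same leaf. We want to raise it while retaining many rows, and therefore use the potential

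$$\Psi(I)=\frac{\|q(I)\|^2}{p(I)^{7/4}},\qquad\text{which satisfies}\qquad \frac{p(I)^{1/4}}{s}\le\Psi(I)\le p(I)^{1/4}. \qquad (5)$$

For the current itemset $I$ and an item $a$, we write

$$\rho(a)=\frac{p(I\cup a)}{p(I)},\qquad r(a)=\frac{\Psi(I\cup a)}{\Psi(I)}=\frac{\|q(I\cup a)\|^2}{\rho(a)^{7/4}\|q(I)\|^2}.$$

A test from deep inside $T$ may cut through leaves elsewhere in the tree, and in general this lowers the potential. The next theorem finds a test for which the loss is negligible.

**Theorem 2.** *Let $p(I)>0$. Suppose that every leaf has share less than $1-\delta t$ in $I$, and that*

$$\|q(I\cup a)\|^2\le3\rho(a)^{7/4}\|q(I)\|^2\quad\text{for all items }a. \qquad (6)$$

*Then some item $a$ has $t\le\rho(a)\le1-t$ and $r(a)\ge1+(1-\rho(a))/10$.*

*Proof.* Descend from the root of $T$, always entering a child that covers at least as many rows of $I$ as its sibling. Let $a_1,\dots,a_k$ be the items on this path, with $k\le\delta$. Let $\mathcal S_h$ be the set of leaves in the branch not taken at step $h$, and let $p_h$ be their total share in $I$.

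The leaf at the end of the path has share less than $1-\delta t$, so some $p_h$ is at least $t$. Let $j$ be the first such index.

A row containing $\neg a_h$ leaves the path no later than step $h$. For $h<j$ this gives $\rho(\neg a_h)\le\delta t$. All leaves in $\mathcal S_h$ contain $\neg a_h$, so Equation 6 yields

$$\sum_{h<j}\sum_{L\in\mathcal S_h}q_L(I)^2\le\sum_{h<j}\|q(I\cup\neg a_h)\|^2\le3\delta(\delta t)^{7/4}\|q(I)\|^2\le0.003\,t\,\|q(I)\|^2 .$$

Every other leaf contains $a_j$ or $\neg a_j$. Hence

$$\|q(I\cup a_j)\|^2+\|q(I\cup\neg a_j)\|^2\ge(1-0.003\,t)\|q(I)\|^2. \qquad (7)$$

Put $b=\rho(\neg a_j)$. Then $b\ge p_j\ge t$. The choice of the path gives $1-b\ge(1-\delta t)/2$, so $b\le0.51$. Both $a_j$ and $\neg a_j$ therefore have $\rho$ in $[t,1-t]$. If neither satisfied the claim, the left side of Equation 7, divided by $\|q(I)\|^2$, would be less than

$$(1+b/10)(1-b)^{7/4}+1.1\,b^{7/4}\le(1-0.9\,b)+0.67\,b\le1-0.2\,t .$$

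This contradicts Equation 7. $\square$

**Searching for a leaf.** The search extends an itemset $I$ one item at a time, in two stages. It uses the observable quantities

$$\hat r(a)=\frac{\|z(I\cup a)\|^2}{\rho(a)^{7/4}\|z(I)\|^2},\qquad sim(I,J)=\frac{\langle z(I),z(J)\rangle}{p(I)\,p(J)}.$$

An item $a$ is *in range* if $t_0\le\rho(a)\le1-t$. It is *improving* if it is in range and $\hat r(a)\ge1+(1-\rho(a))/20$. As long as an improving item exists, the first stage adds one with the largest $\hat r$.

An item $a$ is *foreign* if $\rho(a)\ge\zeta$ and $sim(I,I\cup a)\le1/4$. As long as a foreign item exists, the second stage selects one with the largest $\rho$ and adds its opposite.

We call the final itemset $B$ a *seed*. Its approximate closure is

$$cl(B)=\{a: p(B\cup\neg a)<\zeta\,p(B)\},$$

a notion familiar from itemset mining (Boulicaut et al., 2003). This set is consistent because $\zeta<1/2$.

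The meaning of $sim$ is as follows. Suppose that Theorem 1(b) holds, that $I$ and $J$ are admissible, and that $L$ has share at least $0.999$ in $I$. Then $\langle q(I),q(J)\rangle/(p(I)p(J))$ is within $0.001$ of the share of $L$ in $J$. Since $\eta<0.001$,

$$\big|sim(I,J)-q_L(J)/p(J)\big|\le0.002. \qquad (8)$$

**Theorem 3.** *Assume that Theorem 1(b) holds. Start the search at an itemset $I_0$ with $p(I_0)\ge\omega$ and $|I_0|\le2\delta^2\ln s+2$. Within $\Lambda$ steps it returns an admissible seed $B\supseteq I_0$ with $p(B)\ge\nu$. Some leaf $L$ of $T$ has share at least $0.999$ in $B$ and satisfies $L\subseteq cl(B)$.*

*Proof.* We show by induction on the steps that $p(I)\ge\nu$ throughout, that the first stage takes at most $80\ln(s)/t$ steps, and that the second takes at most $2\delta\ln(1/\zeta)$ steps. These bounds make $I$ admissible at every step, together with every $I\cup a$ with $\rho(a)\ge\min\{t_0,\zeta\}$. We apply Theorem 1(b) only to such itemsets.

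*First stage.* We claim that every step multiplies $\Psi$ by at least $1+t/40$, and that the stage stops only when some leaf has share at least $1-\delta t$.

Suppose first that some item in range has $\hat r\ge2$. That item is improving, so a step is taken. The selected item has $r\ge2(1-\eta)/(1+\eta)\ge1+t/40$.

Otherwise Equation 6 holds, as we see by checking three cases.

- If $a$ is in range, then $r(a)\le2(1+\eta)/(1-\eta)\le3$.
- If $\rho(a)>1-t$, it suffices that $\|q(I\cup a)\|\le\|q(I)\|$.
- If $\rho(a)<t_0$, Equation 2 gives $\|q(I\cup a)\|^2\le s\rho(a)^2\|q(I)\|^2\le\rho(a)^{7/4}\|q(I)\|^2$.

We next show that in this situation every item in range satisfies

$$|\hat r(a)-r(a)|\le(1-\rho(a))/40. \qquad (9)$$

If $\rho(a)\le1/2$, the left side is at most $3\cdot2\eta/(1-\eta)<1/80$, which suffices. If $\rho(a)>1/2$, put $b=1-\rho(a)\ge t$, $q=q(I)$ and $w=q(I\cup\neg a)$. Then

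$$\frac{\|q(I\cup a)\|^2}{\|q\|^2}=1-\frac{2\langle q,w\rangle-\|w\|^2}{\|q\|^2},$$

and the same identity holds for $z$. The numerator on the right lies in $[0,2\|q\|\|w\|]$ and is estimated with error at most $3\eta\|q\|\|w\|$. The denominator is estimated with relative error at most $\eta$. So the fraction is estimated with error at most $6\eta\|w\|/\|q\|$. Equation 6 gives $\|w\|\le\sqrt3\,b^{7/8}\|q\|$, and $\rho(a)^{-7/4}\le4$. Hence

$$|\hat r(a)-r(a)|\le42\,\eta\,b^{7/8}\le\frac{42\,b}{2000}\le\frac b{40},$$

which proves Equation 9.

By Equation 9, every improving item has $r(a)\ge1+t/40$. If all leaves have share less than $1-\delta t$, then Equation 9 also shows that the item supplied by Theorem 2 is improving. This proves the claim.

By Equation 5, $\Psi(I)\le s\Psi(I_0)$, so the stage has at most $\ln s/\ln(1+t/40)\le80\ln(s)/t$ steps. Moreover $p(I)^{1/4}\ge\Psi(I)\ge\Psi(I_0)\ge p(I_0)^{1/4}/s$, so $p(I)\ge\omega/s^4=2\nu$.

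*Second stage.* Let $p_1\ge2\nu$ be the value of $p(I)$ when this stage begins, and let $L$ be the leaf with share at least $1-\delta t$. Put $M=p(I)-q_L(I)$. Initially $M\le10^{-4}p_1$.

While $L$ has share at least $0.999$, Equation 8 shows that less than half of the rows removed in a step belong to $L$. The total loss in $q_L(I)$ is then at most the total decrease of $M$. It follows inductively that $q_L(I)\ge(1-2\cdot10^{-4})p_1$. So $L$ keeps a share of at least $0.999$, and $p(I)\ge p_1/2\ge\nu$.

For $a\in L$, the leaf $L$ has no rows in $I\cup\neg a$. By Equation 8, the item $\neg a$ is therefore foreign whenever $\rho(\neg a)\ge\zeta$. Every row outside $L$ contains one of these at most $\delta$ items, so one of them has $p(I\cup\neg a)\ge M/\delta$.

Consequently each step lowers $p(I)$ by at least $M/\delta$: either that item is foreign, or $M/\delta<\zeta p(I)$. At least half of this decrease is a decrease of $M$, so $M$ is multiplied by at most $1-1/(2\delta)$. A step is possible only if $M\ge\zeta p(I)/2\ge\zeta p_1/4$. Hence there are at most $2\delta\ln(1/\zeta)$ steps.

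At the end no item is foreign. Thus $\rho(\neg a)<\zeta$ for all $a\in L$, which says that $L\subseteq cl(B)$. $\square$

**Restarting from a short itemset.** A seed may cover only a small part of its leaf, so many seeds are needed. The usual covering strategy (Rivest, 1987) would delete the covered rows and search again. We cannot do this: the remaining rows would depend on $\Theta$, and Theorem 1 would not apply to them. Instead we find a short itemset that nearly avoids all previous seeds.

By Equation 8, two seeds belong to the same leaf exactly when their $sim$ exceeds $1/2$. We group the seeds accordingly. The *profile* of a group is the intersection of the closures of its seeds. Profiles are consistent, and by Theorem 3 they contain distinct leaves of $T$ as subsets. They may also contain many other items, and we do not know which items belong to the leaves.

**Theorem 4.** *Let $\mathcal H$ be a nonempty family of consistent itemsets that contain distinct leaves of $T$. From $\mathcal H$ and $\delta$ we can construct, in time $\mathrm{poly}(s)\,n$, a tree $S$ with at most $s^2$ leaves and depth at most $2\delta^2\ln s+1$, such that every leaf $E$ of $S$ is compatible with exactly one member $H(E)$ of $\mathcal H$.*

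*Proof.* Put $u=1/(2\delta^2)$. Consider a node that is compatible with $N\ge2$ members. We split it on any attribute for which the numbers $N',N''$ of members compatible with the two children satisfy

$$\max\{N',N''\}\le(1-u)N,\qquad N'^2+N''^2\le N^2. \qquad (10)$$

To see that such an attribute exists, place each of the $N$ members in its leaf of $T$. Descend from the root, always entering a child with at least as many members as its sibling. The at most $\delta$ branches not taken hold $N-1\ge N/2\ge\delta uN$ members in total. So at some step the branch not taken holds at least $uN$ members.

Consider the first such step. Let $A\ge uN$ and $A'\ge A$ be the numbers of members in the two branches, and let $R\le\delta uN$ be the number that left the path earlier. Then $A+A'+R=N$ and $A'\ge(N-R)/2\ge N/4$.

Members in the two branches contain opposite items of the attribute tested at this step. For this attribute we thus have $N'\le A+R$ and $N''\le A'+R$, and both bounds are at most $N-A\le(1-u)N$. Furthermore,

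$$N^2-(A+R)^2-(A'+R)^2=2AA'-R^2\ge\tfrac12uN^2-\delta^2u^2N^2=0.$$

This proves Equation 10.

Since $N'+N''\ge N$, both children are compatible with at least one member. By induction, the second inequality in Equation 10 bounds the number of leaves by $|\mathcal H|^2\le s^2$. The first inequality gives the depth bound. A suitable attribute is found by trying all $n$. $\square$

For a leaf $E$ of $S$ and an item $a\in H(E)$, the itemset $E\cup\neg a$ is incompatible with every profile. These itemsets are our starting points. Algorithm 1 gives the whole procedure.

**Algorithm 1** Recover a Density Estimation Tree

```
input   X, y, and the parameters s, δ, ε, α
output  A density estimation tree
 1: I := ∅
 2: loop
 3:    % Search Phase
 4:    while some item is improving for I do
 5:       I := I ∪ a, for an improving item a with largest r̂(a)
 6:    while some item is foreign for I do
 7:       I := I ∪ ¬a, for a foreign item a with largest ρ(a)
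 8:    Add the seed I to the group of a seed B with sim(B, I) > 1/2,
          or to a new group if there is none
 9:    % Restart Phase
10:    Compute the profiles and the tree S of Theorem 4
11:    if p(E ∪ ¬a) ≥ ω for some leaf E of S and some a ∈ H(E)
12:       then I := E ∪ ¬a
13:       else exit loop
14: end loop
15: % Output Phase
16: Split the profiles recursively until one remains in each node, using
       an attribute that occurs in every profile of the node and occurs
       with both signs
17: Give each leaf the class proportions f_c(B)/f(B) of a seed B in its group
```

We stop the algorithm and return an arbitrary one-leaf tree if a search exceeds $\Lambda$ steps, if the loop exceeds $3/\nu$ rounds, or if some step cannot be carried out.

**Theorem 5.** *Let $\mathbf X$ be any matrix and $T$ any tree of depth at most $\delta$ with at most $s$ leaves. Draw $\Theta$ and $\vec y$ as in Section 3, and assume Conditions 3. Algorithm 1 uses $\mathrm{poly}(s,1/\varepsilon)\,nm$ arithmetic operations. With probability at least $1-\lambda$ its output $\varepsilon$-recovers $(T,\Theta)$, and in particular has no more leaves than $T$.*

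*Proof.* Assume both conclusions of Theorem 1. By Theorem 4 and line 11, every starting itemset satisfies the conditions of Theorem 3.

We first bound the number of rounds. Let $B$ be a seed and $B'$ a later one. The starting itemset of $B'$ was incompatible with the profile of the group of $B$. Hence $B'$ contains $\neg a$ for some $a\in cl(B)$, and $p(B\cup B')<\zeta$. By Bonferroni's inequality, $R$ seeds together cover at least a fraction $R\nu-R^2\zeta/2$ of the rows. For $R=\lceil2/\nu\rceil\le3/\nu$ this would be at least $2-0.9>1$. So the loop exits at line 13 in fewer than $3/\nu$ rounds.

Line 16 can always be carried out. Given two or more profiles, the attribute tested at the lowest common ancestor of their leaves in $T$ qualifies. The resulting tree $\hat T$ has one leaf $J$ for each profile $H$, with $J\subseteq H$ and $|J|<s$. Let $\pi(J)$ be the leaf of $T$ contained in $H$. This map is injective.

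Consider a leaf $E$ of the last tree $S$, and let $J$ be the leaf of $\hat T$ that belongs to $H(E)$. The set $J\cup\pi(J)$ is contained in $H(E)$ and has at most $2s$ items. Since the loop has ended, each of these items $a$ has $p(E\cup\neg a)<\omega$. Summing over the items and the at most $s^2$ leaves of $S$, we find that all but a fraction $2s^3\omega=\varepsilon$ of the rows are covered by some $J\cup\pi(J)$.

Let $B$ be the seed used for $J$ in line 17. As $\pi(J)\subseteq cl(B)$, the other leaves have total share at most $\delta\zeta$ in $B$. Theorem 1(a) then gives

$$\|\hat\theta_J-\theta_{\pi(J)}\|_1\le2\delta\zeta+C\tau/\nu\le\varepsilon .$$

For the running time, one scan of the data gives the class counts of all one-item extensions of an itemset. There are at most $3/\nu$ rounds. Each needs $O(\Lambda+s^2)$ scans, at most $3/\nu$ evaluations of $sim$ in line 8, and one application of Theorem 4. Both $1/\nu$ and $\Lambda$ are polynomial in $s$ and $1/\varepsilon$. $\square$

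**Bayes optimal predictions.** Theorem 5 holds for every pair $(\mathbf X,T)$, so it also applies when the prior on trees depends on $\mathbf X$. This covers the uniform and size-based priors of Nijssen (2008), with depth bound $\delta$ and minimum leaf frequency $\gamma\ge m/s$.

**Theorem 6.** *Draw the rows of $\mathbf X$ and a test example $\vec x'$ independently from any distribution $D$. Draw $T$ from any prior $P(T\mid\mathbf X)$ on trees of depth at most $\delta$ with at most $s$ leaves, and then draw $\Theta$ and the labels as in Section 3. Assume Conditions 3 with $\lambda=\varepsilon$. Then the prediction $\hat\theta(\vec x')$ of Algorithm 1 satisfies*

$$E\,\big\|\hat\theta(\vec x')-P(\,\cdot\mid\vec x',\mathbf X,\vec y)\big\|_1\le9\varepsilon .$$

*The expected accuracy of $\arg\max_c\hat\theta_c(\vec x')$ is within $9\varepsilon$ of that of the Bayes optimal classifier.*

*Proof.* Consider the regions covered by a nonempty collection of at most $s$ itemsets, each with at most $2s$ items. There are at most $(2n+1)^{2s^2}$ such regions. Since $\tau\le\varepsilon/s$, Hoeffding's inequality and the bound on $m$ show that, with probability at least $1-\varepsilon$, the fraction of rows in each region is within $\varepsilon$ of its probability under $D$.

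With probability at least $1-2\varepsilon$, this event and the conclusion of Theorem 5 both hold. In that case $\vec x'$ is covered by some $J\cup\pi(J)$ with probability at least $1-2\varepsilon$. Let $\theta(\vec x')$ be the true class distribution at $\vec x'$. Distances between class distributions are at most $2$, so

$$E\|\hat\theta(\vec x')-\theta(\vec x')\|_1\le4\varepsilon+4\varepsilon+\varepsilon .$$

Equation 1 is the conditional expectation of $\theta(\vec x')$ given $(\vec x',\mathbf X,\vec y)$, and $\hat\theta(\vec x')$ is a function of these variables. Jensen's inequality gives the first claim. For the second, choosing the largest coordinate of an estimate loses at most its $\ell_1$ distance from the true conditional distribution. $\square$

Compared with the algorithm of Nijssen (2008), we give up exactness on arbitrary labels. In return, the number of itemsets whose frequencies we inspect is $\mathrm{poly}(s,1/\varepsilon)\,n$, however many frequent itemsets the data contains.

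## 5. The Role of the Prior

One might suspect that the prior matters only because it puts the leaf distributions in general position. We now show that this is not enough for algorithms based on approximate frequencies. For almost every $\Theta$, some distributions of the attributes make the problem hard.

A *statistical query* algorithm with tolerance $\kappa$ accesses the data only by asking for expectations of functions $\varphi(\vec x,y)\in[-1,1]$, and receives them with additive error at most $\kappa$ (Kearns, 1998). The last part of our proof is the orthogonality argument of Blum et al. (1994).

**Theorem 7.** *Let $2\le C\le2^{\delta/10}$ and $n\ge2\delta^2$. Draw $\theta_v\sim Dir(1,\dots,1)$ independently for $v\in\{0,1\}^\delta$. With probability at least $1-16\cdot2^{-\delta/10}$ there are $N\ge(n/(2\delta))^{\delta/100}$ instances with the following property. Each consists of a complete tree of depth $\delta$ with these leaf distributions, and an attribute distribution that depends on $\Theta$. Suppose that an algorithm, which may know $\Theta$, makes $Q$ statistical queries of tolerance $\kappa$. Suppose also that on each instance, with probability at least $1/2$, it returns class distributions $h(\vec x)$ with $E\|h(\vec x)-\theta(\vec x)\|_1\le1/(12C)$. Then*

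$$4CQ/\kappa^2+576\,C^3\ge N.$$

*Proof.* We first choose leaf frequencies that cancel all low-order correlations. Let $u$ be the uniform class distribution. The covariance of $\theta_v$ is $1/(C(C+1))$ times the projection onto the vectors with sum zero. Let $\psi_v\in\mathbb R^C$ consist of a $1$, followed by the coordinates of $\sqrt{C(C+1)}\,(\theta_v-u)$ in an orthonormal basis of that subspace. Then $E\psi_v\psi_v^\top=\mathrm{Id}$ and $\|\psi_v\|\le C$.

Put $k=\lfloor\delta/100\rfloor$. There are at most $2^{\delta/10}$ sets $U\subseteq\{1,\dots,\delta\}$ with $|U|\le k$. Let $\chi_U(v)=(-1)^{\sum_{i\in U}v_i}$, and let $F_v$ be the concatenation of the vectors $\chi_U(v)\psi_v$ over these sets. Then $\|F_v\|^2\le R:=2^{0.3\delta}$.

The matrix $G=2^{-\delta}\sum_vF_vF_v^\top$ has mean $\mathrm{Id}$, and independence gives $E\|G-\mathrm{Id}\|_F^2\le R^22^{-\delta}$. By Markov's inequality,

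$$\|G-\mathrm{Id}\|_{op}\le\frac1{4\sqrt R}$$

except with probability $16R^32^{-\delta}=16\cdot2^{-\delta/10}$. Assume this bound.

Let $e$ be the unit vector of the coordinate of $F_v$ that is identically $1$, and put $w_v=F_v^\top G^{-1}e$. Then $|w_v-1|\le1/3$ and $2^{-\delta}\sum_vw_vF_v=e$. So $2^{-\delta}w_v$ is a probability distribution on $\{0,1\}^\delta$. The same identity shows that, for every class $c$, the function

$$g(v,c)=Cw_v\theta_{vc}-1$$

is orthogonal to all $\chi_U$ with $|U|\le k$. Its mean square over uniform $(v,c)$ is at most $2C$.

We now hide the relevant attributes. Take a prime $P$ with $n/(2\delta)\le P\le n/\delta$, and note that $P\ge\delta$. Index $\delta P$ of the attributes by pairs $(i,j)$, where $1\le i\le\delta$ and $j\in\mathbb F_P$. Every polynomial of degree at most $k$ over $\mathbb F_P$ selects the tuple $A$ of $\delta$ attributes on its graph. This gives $N=P^{k+1}$ tuples, any two of which share at most $k$ attributes.

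In instance $A$, the tree tests the attributes of $A$. Their values $\vec x_A$ have distribution $2^{-\delta}w$, and all other attributes are independent and uniform. Relative to the uniform distribution on $(\vec x,y)$, this instance has density $1+g_A$, where $g_A(\vec x,y)=g(\vec x_A,y)$. The functions $g_A$ are pairwise orthogonal, since each involves only parities of more than $k$ attributes from its own tuple. Bessel's inequality gives, for every query $\varphi$,

$$\sum_A\big(E_A\varphi-E_{\rm unif}\,\varphi\big)^2\le2C. \qquad (11)$$

Fix the random choices of the algorithm and answer every query with its uniform expectation. By Equation 11, these answers are valid for all but $2CQ/\kappa^2$ instances. Let $h$ be the resulting output, and put $\varphi(\vec x,y)=h_y(\vec x)-1/C$. Then $E_{\rm unif}\,\varphi=0$.

Since $w_v\ge2/3$ and the diagonal entries of $G$ are at least $3/4$,

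$$E_A\|\theta(\vec x)-u\|^2\ge\frac23\cdot\frac34\cdot\frac{C-1}{C(C+1)}\ge\frac1{6C}.$$

If $h$ has the required accuracy on instance $A$, it follows that $E_A\varphi=E_A\langle h(\vec x)-u,\theta(\vec x)-u\rangle\ge1/(12C)$. By Equation 11 this happens for at most $288\,C^3$ instances. Averaging over the random choices of the algorithm gives $N/2\le2CQ/\kappa^2+288\,C^3$. $\square$

Take $\delta=\lfloor\log_2n\rfloor$ and $C=\lceil\log^{10}n\rceil$, with $n$ large. If the attribute distribution is fixed before $\Theta$ is drawn, our algorithm reaches error $1/(12C)$ in polynomial time. If it is chosen afterwards, statistical query algorithms need $Q/\kappa^2\ge n^{\Omega(\log n)}$.

## 6. Conclusions

For trees of polynomial size and polylogarithmic depth, with sufficiently many classes and examples, the Dirichlet assumption that justifies Bayes optimal classification also makes it possible to approximate it in polynomial time. This holds for every distribution of the attributes and every such tree structure, and a single tree with no more leaves than the true one attains the guarantee.

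The result has clear limits. It requires labels generated by the model, and it approximates the Bayes optimal predictions rather than computing them exactly. Our constants and exponents are too large to be of direct practical use. Most importantly, we do not obtain polynomial time for a constant number of classes, or for trees of unrestricted depth with polylogarithmically many classes.
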